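# Streaming under a Strict Delay Constraint with a Fixed Number of Feedback Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stream of packets, each to be decoded within $L=ld$ channel uses, when the channel outputs are fed back once every $d$ uses and $l\ge2$ is fixed. Coding across packets is unrestricted, and the average transmission rate (ATR) counts correctly delivered packets. Consider a discrete memoryless channel (DMC) with positive transition probabilities and positive capacity, and packet error probability $L^{-a}$, $a>0$. We prove that the gap between capacity and the maximum ATR is $\Theta((\log L/L)^{1-2^{-l}})$ when the transmitter chooses the packet sizes. For equal packet sizes and $a\ge1$, the exponent becomes $1-1/(2^{l-1}+1)$. With a fixed finite feedback alphabet, such as ACK/NACK, the gap remains $\Omega(L^{-1/2})$. For the Gaussian channel with a per-period power constraint, transmitter-chosen packet sizes and $a\ge1$, we also determine the exact leading constant.

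## I. Introduction

A deadline of $L$ channel uses typically keeps a block code below capacity by a term of order $L^{-1/2}$ [1]. Variable-length feedback (VLF) codes remove this term when only the average delay is constrained [2], [3]. Kim, Sung and Le-Ngoc [4] asked whether the gain survives a strict deadline $L=ld$ with one decoding attempt every $d$ symbols. They obtained a gap of $O(1/L)$ for fixed $d$. However, this requires a number of feedback rounds proportional to $L$, whereas a real-time link usually has only a few. For fixed $l$, their bound does not improve on the order $L^{-1/2}$.

Related results leave this regime open. The stop-feedback codes of [5], with a fixed number of freely placed decoding times, still have a square-root backoff. Joint encoding of successive packets without feedback improves the constant of that backoff [6]. Sahai [7] showed that feedback improves the delay exponent of a stream at a fixed rate. Joshi et al. [8] studied throughput and in-order delivery with periodic feedback on erasure channels.

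In this paper, we determine what $l$ rounds of output feedback are worth when arbitrary coding across packets is allowed. For DMCs with positive transition probabilities, each further round takes a square root of the loss. Up to logarithms, the loss per period is $d^{1/4},d^{1/8},\ldots$ nats for $l=2,3,\ldots$ if packet sizes may vary (Theorem 1). It is $d^{1/3},d^{1/5},d^{1/9},\ldots$ for equal sizes and error probability $L^{-a}$, $a\ge1$ (Theorem 2). A bounded number of feedback bits per round gives no such gain (Theorem 3). For the additive white Gaussian noise (AWGN) channel with variable packet sizes and $a\ge1$, we find the exact second-order term (Theorem 4).

Our schemes adapt the retransmissions to the missing information, as in adaptive hybrid ARQ [9]. The iterated square roots, and the choice of intermediate margins, follow Bartroff's analysis of multistage sampling of a Brownian motion [10].

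The main difficulty is the converse. A code might embed the $k$ nats owed to old packets in new traffic so that they arrive with fluctuation far below $\sqrt k$. Excluding this is a form of Talagrand's convolution problem [11], solved in Gaussian space in [12], [13] and on the Boolean cube in [14]–[16]; see also [17]. We need versions that control moderate deviations. We obtain them using the coordinatewise method of Shaposhnikov [16] in Lemma 5 and the drift perturbation of Eldan–Lee and Lehec [12], [13] in Lemma 7.

Logarithms are natural, $x^\pm=\max(\pm x,0)$, and $\Phi$ is the standard normal distribution function. Asymptotics refer to $d\to\infty$ with $l\ge2$ fixed. The letter $B$ denotes constants that may change from line to line. They depend on the channel and fixed parameters such as $l$ and $a$, but not on $d$ or the code.

## II. Problem Statement

*Channel:* We consider two classes.

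- A *positive DMC* has all $W(y|x)>0$ and capacity $C>0$. Let $P_X$ and $Q$ be capacity-achieving input and output distributions, and let $\iota=-\log\min_{x,y}W(y|x)$.
- The *AWGN channel* has unit noise variance, and the input energy in each period is at most $dP$, where $P>0$. Put $\bar P=1+P$, $Q=\mathcal N(0,\bar P)$, $C=\frac12\log\bar P$ and $V=P(P+2)/(2\bar P^2)$.

*$(l,d)$ streaming code:* Time is divided into periods of $d$ symbols, with input and output blocks $X_t,Y_t$. Write $Y^t=(Y_1,\ldots,Y_t)$, and similarly for other sequences.

1. Both terminals share a random variable $U$.
2. At the start of period $t$, the transmitter chooses an integer $m_t\ge1$ as a function of $(U,M^{t-1},Y^{t-1})$. Given the past, the packet $M_t$ is uniform on $\{1,\ldots,m_t\}$. Its size $K_t=\log m_t$ has finite mean.
3. The input $X_t$ is a function of $(U,M^t,Y^{t-1})$.
4. The decision $\hat M_t$ is a function of $(U,Y^{t+l-1})$.

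*Optimization problem:* Let $\mathcal T^*(l,d,\epsilon)$ be the supremum of

$$\mathcal T=\liminf_{t_0\to\infty}\frac1{t_0d}\sum_{t\le t_0}\mathbb E\big[K_t1\{\hat M_t=M_t\}\big]\quad\text{s.t.}\quad\mathbb P[\hat M_t\ne M_t]\le\epsilon\ \text{ for all }t.$$

Let $\mathcal T^*_{\rm eq}$ be the supremum over codes with constant $m_t$. Let $\mathcal T^*_q$ be the supremum over codes whose transmitter receives, in place of $Y_t$, a function of $(U,Y^t)$ taking $q$ values.

A VLF code of [4], used repeatedly, is a special case with $q=2$: take $m_t=1$ while a packet is in progress. Its ATR here differs from that of [4] by a factor in $[1-\epsilon,1]$, because we do not count lost packets.

## III. Achievability Analysis

Let $\epsilon=L^{-a}$ and $\gamma=\log^2d$. A packet is in *stage* $j$ during the $j$th period of its life. In each period the transmitter allots integer amounts $z_2,\ldots,z_l\ge0$ of nats to the older packets, and $z_1=dC-\sum_{j\ge2}z_j$ to the new one. A header of $O(\gamma)$ symbols conveys the allotments with error probability at most $e^{-\gamma}$. On the AWGN channel it uses the symbols $\pm\sqrt P$. There remain $n=d-O(\gamma)$ symbols.

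*Codebook:* We draw an independent codeword for every period, stage and message index. The receiver assigns each codeword a *score*. We write $i_j$ for the score of the transmitted stage-$j$ codeword.

On a DMC, codewords are i.i.d. $P_X$. Stage $j\ge2$ occupies $\lfloor z_j/C\rfloor$ symbols and stage 1 occupies the rest. The score is the sum of $\log(W(y|x)/Q(y))$ over those symbols. Set $\kappa_1=\iota^2$ and $\kappa_j=\iota^2/C$ for $j\ge2$.

On the AWGN channel, codewords are uniform unit vectors in $\mathbb R^n$. Let $e_j$ be the transmitted ones. For $j\ge2$ put $u_j=\sqrt{2\bar Pz_j}\,e_j$. Let $u=\sum_{j\ge2}u_j$, and let $\Pi$ be the projection onto the span of the $u_j$. The input is

$$X=u+\sqrt{nP-\|u\|^2}\,(e_1-\Pi e_1),$$

which satisfies $\|X\|^2\le nP$. With $\varrho$ the cosine of the angle between $e_1$ and $Y-u$, the scores are

$$i_1=-\frac{n-3}2\log(1-\varrho^2)-\log(2\sqrt n),\qquad i_j=\frac{u_j\cdot Y}{\bar P}-\frac{z_j\|Y\|^2}{n\bar P}\quad(j\ge2).$$

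Set $\kappa_1=V$ and $\kappa_j=2/\bar P$ for $j\ge2$.

**Lemma 1.** Suppose $\sum_{j\ge2}z_j\le Cd/2$ on a positive DMC, or $\max_{j\ge2}z_j\le2\gamma\sqrt d$ on the AWGN channel. For large $d$:

(a) For every output, the score $\bar i$ of an independent codeword satisfies $\mathbb Ee^{\bar i}\le1$.

(b) There are zero-mean variables $\zeta_j$ such that, except with probability $O(e^{-\gamma})$,

$$|i_j-z_j-\zeta_j|\le\gamma^3\quad\text{for all }j.\tag{1}$$

For $j\ge2$ and all $\vartheta$, $\log\mathbb Ee^{\vartheta\zeta_j}\le\kappa_jz_j\vartheta^2/2$. For $|\vartheta|\le d^{-1/3}$, $\log\mathbb Ee^{\vartheta\zeta_1}\le(1+o(1))\kappa_1d\vartheta^2/2$.

*Proof:* On a DMC, (a) holds because $P_XW=Q$. For (b), take $\zeta_j=i_j-\mathbb Ei_j$ and apply Hoeffding's lemma.

On the AWGN channel, a uniform unit vector $\bar e$ satisfies $\mathbb Ee^{\bar e\cdot y}\le e^{\|y\|^2/(2n)}$. Its cosine with a fixed vector has density at most $\sqrt n(1-\varrho^2)^{(n-3)/2}$. These facts give (a).

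Let $N$ be the noise. Except with probability $O(e^{-\gamma})$,

$$|e_j\cdot e_{j'}|\le B\sqrt{\gamma/d}\ \ (j\ne j'),\qquad|e_j\cdot N|\le B\sqrt\gamma,\qquad\big|\|N\|^2-n\big|\le B\sqrt{d\gamma}.$$

On this event $\|Y\|^2=n\bar P+O(\sqrt{d\gamma})$, and

$$\begin{aligned}
u_j\cdot Y&=2\bar Pz_j+u_j\cdot N+O(\gamma^2),\\
\|Y-u\|^2&=nP-2\bar P\textstyle\sum_{j\ge2}z_j+2\sqrt{nP}\,e_1\cdot N+\|N\|^2+O(\gamma^2),\\
(1-\varrho^2)\|Y-u\|^2&=\|N\|^2+O(\gamma^2).
\end{aligned}$$

Expanding the logarithm gives (1) with

$$\zeta_j=\frac{u_j\cdot N}{\bar P}\sim\mathcal N(0,\kappa_jz_j),\qquad\zeta_1=\frac{2\sqrt{nP}\,e_1\cdot N-P(\|N\|^2-n)}{2\bar P}.$$

By rotation, $\zeta_1$ is distributed as a sum of $n$ i.i.d. centered variables with variance $V$ and a finite moment generating function near zero. ∎

*Encoder:* Fix constants $\beta_j>0$ and put $\sigma_j(r)=\sqrt{2\beta_j\kappa_jr\log d}$. Each packet has a *deficit*, starting at $r_0=K_t+\gamma$. The transmitter updates it from the feedback by $r_j=(r_{j-1}-i_j)^+$. A packet entering stage $j\ge2$ with deficit $r$ receives

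$$z_j=\lfloor(r-\sigma_j(r))^+\rfloor\ \ (j<l),\qquad z_l=\lceil r+\sigma_l(r)+2\gamma^3\rceil.$$

For large $d$ we have $(\sigma_j(r)+\gamma^3)^2\ge2\beta_j\kappa_jz_j\log d$. Hence

$$\mathbb P[|\zeta_j|>\sigma_j(r)+\gamma^3]\le2d^{-\beta_j},\qquad j\ge2.\tag{2}$$

*Decoder:* At the deadline, the receiver picks the message with the largest total score. On the AWGN channel it reconstructs $u$ from its decisions on older packets.

A period *fails* if any of the following occurs:

- the header is misread or (1) is violated;
- a deficit ends the period above a cap $r_{\max}$, chosen below so that Lemma 1 applies;
- the packet due has not been dropped, and it has $r_l>0$ or is decoded wrongly.

The transmitter observes all of these events. After a failure it drops all pending packets, setting their deficits and later allotments to zero.

By (1) and (2), the event $r_l>0$ contributes probability at most $2d^{-\beta_l}$. If $r_l=0$, the true total score is at least $K_t+\gamma$. If the packet has not been dropped, the earlier headers and decisions used to decode it are correct. Its unused codewords are independent of all outputs and allotments up to its deadline. By Lemma 1(a) and the union bound, one of them reaches $K_t+\gamma$ with probability at most $e^{-\gamma}$. Therefore

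$$\mathbb P[\hat M_t\ne M_t]\le l\big(2d^{-\beta_l}+O(e^{-\gamma})+p_{\rm cap}\big),\tag{3}$$

where $p_{\rm cap}$ bounds the probability that a period fails only because of the cap.

Define $\alpha_j=2^{-j}-2^{-l}$ for $j<l$, $\alpha_l=\max(a,1)$, and

$$k_0=d,\qquad k_j=\sqrt{2\alpha_j\kappa_jk_{j-1}\log d}=\Theta\big(d^{2^{-j}}(\log d)^{1-2^{-j}}\big).\tag{4}$$

**Lemma 2.** For both channel classes and $a>0$, $d\,(C-\mathcal T^*(l,d,L^{-a}))\le(1+o(1))k_l$.

*Proof:* Fix $\theta>0$. Take $\beta_j=(1+\theta)\alpha_j$, $r_{\max}=\gamma\sqrt d$ and $m_t=\lceil\exp(z_1+\sigma_1(d)-\gamma)\rceil$. Under (1),

$$r_1\le\sigma_1(d)+|\zeta_1|+2\gamma^3,\qquad r_j\le\sigma_j(r_{j-1})+|\zeta_j|+2\gamma^3\quad(j\ge2).$$

Chernoff's bound gives $p_{\rm cap}=O(e^{-\gamma})$. By (3), the error constraint holds and errors cost $o(1)$ nats per period. Jensen's inequality and induction give $\mathbb Er_j\le(1+\theta+o(1))k_j$.

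Use $(x-\zeta)^+=x-\zeta+(\zeta-x)^+$ together with $y^+\le e^{\vartheta y}/\vartheta$ for $\vartheta>0$. Since dropping only lowers deficits, we obtain

$$\begin{aligned}
\mathbb Er_1&\le\sigma_1(d)+d^{1/2-\beta_1+o(1)}+2\gamma^3,\\
\mathbb Er_j&\le\mathbb Er_{j-1}-\mathbb Ez_j+B\sqrt{k_{j-1}}\,d^{-\beta_j}+\gamma^3\qquad(1<j<l).
\end{aligned}$$

The last two terms in each line are $o(k_l)$, because $2^{-j}-\beta_j<2^{-l}$. Also $\mathbb Ez_l\le\mathbb Er_{l-1}+(1+\theta+o(1))k_l$. Adding these inequalities shows that each packet satisfies

$$\sum_{j\ge2}\mathbb Ez_j\le\sigma_1(d)+(1+\theta+o(1))k_l.$$

Averaging the definition of $m_t$ over time gives $d\mathcal T\ge dC-(1+\theta+o(1))k_l$. Let $\theta\to0$. ∎

For equal packet sizes, put

$$\delta_*=\log d\,(d/\log d)^{1/(2^{l-1}+1)},\qquad\text{so that}\qquad\log d\,(d/\delta_*)^{2^{1-l}}=\delta_*.\tag{5}$$

**Lemma 3.** For a positive DMC and $a\ge1$, $d\,(C-\mathcal T^*_{\rm eq}(l,d,L^{-a}))=O(\delta_*)$.

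*Proof:* Let $\delta=A\delta_*$ with $A$ a large constant. Take $m_t=\lceil e^{dC-\delta}\rceil$, $\beta_j=a+1$ and $r_{\max}=4\iota^2(a+2)d\log d/\delta$. Count the events in (2) as failures too. This adds $O(d^{-a-1})$ to (3).

Without failure, $r_j\le2\sigma_j(r_{j-1})+3\gamma^3$ for $j\ge2$. Thus $r_j\le B\log d\,(d/\delta)^{2^{1-j}}$. The overshoots $(i_j-r_{j-1})^+$ of stages $j\ge2$ in one period total at most $B\log d\,(d/\delta)^{2^{1-l}}$. By (5), this is at most $\delta/4$ for large $A$.

Let $R_t$ be the total deficit after period $t$, and let $\zeta^{(t)}$ be the sum of that period's $\zeta_j$. If the new packet has $r_1=0$, then $R_t\le r_{\max}/2$. Otherwise (1) gives $R_t\le R_{t-1}-\delta/2-\zeta^{(t)}$. Both statements hold before the cap is tested, provided no other failure occurs, and a failure resets $R_t$ to zero.

A failure due only to the cap therefore requires $-\sum_{u=t-m+1}^t\zeta^{(u)}\ge(r_{\max}+m\delta)/2$ for some $m\ge1$. By Azuma's inequality,

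$$p_{\rm cap}\le\sum_{m\ge1}\exp\Big(-\frac{(r_{\max}+m\delta)^2}{8\iota^2dm}\Big)\le\frac{8\iota^2d}{\delta^2}\,d^{-a-2}.$$

The error probability is thus $O(d^{-a-1})$, and $d\mathcal T\ge dC-\delta-1$. ∎

## IV. Converse Analysis

### A. Information balance

Fix any code, with ATR $\mathcal T$, and any $\delta\ge d(C-\mathcal T)+4$. Define

$$s_v^u=\log\frac{p(Y_u|U,M^v,Y^{u-1})}{Q^d(Y_u)}\quad(v\le u),\qquad Z(v,t,u)=-\log p(M_{v+1},\ldots,M_t|U,M^v,Y^u).$$

Bayes' rule gives, for $v<t\le u$,

$$Z(v,t,u)=Z(v,t,u-1)-s_t^u+s_v^u,\qquad Z(v,t,t-1)=Z(v,t-1,t-1)+K_t.\tag{6}$$

Now draw $t$ uniformly from $\{l,\ldots,t_0\}$, independently of everything else, with $t_0$ sufficiently large for the given code. Put

$$\mathcal H_j=\sigma(t,U,M^t,Y^{t+j-1}),\quad Z_j=Z(t-l,t,t+j-1),\quad S_j=s_t^{t+j-1},\quad w_j=s_{t-l}^{t+j-1}.$$

Here $Z_j$ is the remaining uncertainty about packets $t-l+1,\ldots,t$, and it is $\mathcal H_j$-measurable. The variable $w_j$ measures wasted capacity. By (6),

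$$Z_j=Z_{j-1}-S_j+w_j\ge0,\qquad1\le j\le l.\tag{7}$$

Call $S=\log(\nu(Y)/Q^n(Y))$ an *output ratio* if $Y\sim\nu$ is the output of $n$ channel uses without feedback, for some input distribution. Given $\mathcal H_{j-1}$, the variable $S_j$ is an output ratio, with the later packets supplying the randomness of the input.

**Lemma 4.** Let $\Xi=\sum_{v=t-l+1}^tK_v1\{\hat M_v\ne M_v\}$. For $x>0$:

(a) $\mathbb P[w_j\le-x]\le e^{-x}$ and $\mathbb P[S_j\le-x]\le e^{-x}$.

(b) $\mathbb P[Z_l\ge x]\le l\epsilon+e^{-x}$.

(c) $\mathbb ES_1\ge dC-\delta$ and $\mathbb E|w_j|\le\delta$.

(d) $\mathbb E|Z_l-\Xi|\le B\delta$.

*Proof:* Part (a) follows from $\mathbb Ee^{-s_v^u}\le1$. For (b), the probability that all $l$ decisions are correct while their joint posterior is at most $e^{-x}$ cannot exceed $e^{-x}$.

Let $D_v^u=\mathbb Es_v^u$. By convexity of divergence it is nondecreasing in $v$, and it lies in $[0,dC]$. For $u\ge v+l-1$, summing over the values of $M_v$ gives

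$$\mathbb E\exp\big(Z(v-1,v,u)-K_v1\{\hat M_v\ne M_v\}\big)\le2.\tag{8}$$

By (6), $Z(v-1,v,u)=K_v-\sum_{u'=v}^u(s_v^{u'}-s_{v-1}^{u'})$. Jensen's inequality now gives

$$\mathbb E[K_v1\{\hat M_v=M_v\}]\le I_v+\log2,\qquad I_v=\sum_{u=v}^{v+l-1}(D_v^u-D_{v-1}^u).$$

By telescoping, the time averages of $I_v$ and of $D_u^u-D_{u-l}^u$ differ by a term that vanishes as $t_0\to\infty$. Hence the average of $(dC-D_u^u)+D_{u-l}^u$ is at most $d(C-\mathcal T)+1$. Monotonicity in $v$ and $\mathbb Ew_j^-\le1$ give (c).

For (d), write $Z_l=\sum_{v=t-l+1}^tZ(v-1,v,t+l-1)$. By (8), $\mathbb E(Z_l-\Xi)^+\le2l$. The contribution of packet $v$ to $\mathbb E(\Xi-Z_l)$ is at most

$$I_v-\mathbb E[K_v1\{\hat M_v=M_v\}]+\sum_{u=v+l}^{t+l-1}D_{u-l}^u,$$

whose time average is at most $l\delta$. The two bounds give (d). ∎

On a positive DMC, $S_1-w_1^+\le\min(S_1,Z_0)\le\iota d$. Whenever $\delta\le Cd/4$, part (c) therefore gives

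$$\mathbb P[\min(S_1,Z_0)\ge Cd/4]\ge C/(4\iota).\tag{9}$$

We may assume $\delta\le Cd/4$ below, since otherwise all the claimed lower bounds hold.

### B. Discrete channels

**Lemma 5.** For a positive DMC there are constants $B$ and $c\in(0,1)$ such that every output ratio $S$, of any length, satisfies the following.

(a) For every interval $I$ and $x\ge1$, $\mathbb P[S\in I,\,S\ge x]\le B(|I|+1)/\sqrt x$.

(b) If $\lambda\ge5$, $z\ge\lambda/c^2$ and $h=c\sqrt{z\lambda}$, then

$$2\mathbb P[S<z-h]+e^\lambda\mathbb P[S\ge z+h]\ge1,\qquad2\mathbb P[S>z+h]+e^\lambda\mathbb P[S\le z-h]\ge1.$$

*Proof:* In this proof, $X_i,Y_i$ are single symbols. Put

$$\psi=\min(e^{S-x},1),\quad\psi_0=e^{S-x}1\{S<x\},\quad G(x)=\mathbb E\psi,\quad g(x)=\mathbb E\psi_0.$$

The function $G$ is Lipschitz, with $G'=-g$ almost everywhere. We first show that, for $1\le\lambda\le x/B$,

$$g(x)\le B\sqrt{\lambda/x}\,\big(\min\{G(x),1-G(x)\}+e^{-\lambda}\big).\tag{10}$$

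Define

$$f_i(b)=\frac{\nu(b|Y^{i-1})}{Q(b)},\qquad\ell_i(b)=\frac{W(b|X_i)}{Q(b)},\qquad\chi_i=\sum_bQ(b)(f_i(b)-1)^2.$$

Let $\tau_i=1\{\sum_{j<i}\chi_j<x/4\}$ and $A=\sum_i\tau_i\chi_i$, so that $A\le Bx$. With $J_i(b,b')=\tau_iQ(b')(f_i(b)-f_i(b'))^+$, set

$$\Gamma=\sum_{i,b}J_i(Y_i,b)\Big(1-\frac{\ell_i(b)}{\ell_i(Y_i)}\Big),\qquad\xi=\sum_{i,b}\Big(J_i(Y_i,b)-J_i(b,Y_i)\frac{W(b|X_i)}{W(Y_i|X_i)}\Big).$$

Let $Y^{i\to b}$ be $Y$ with coordinate $i$ replaced by $b$. Concavity of $\min(\cdot,1)$ and Bayes' rule give

$$\psi(Y)-\psi(Y^{i\to b})\ge\psi_0\big(1-e^{S(Y^{i\to b})-S(Y)}\big)=\psi_0\,\mathbb E\Big[1-\frac{\ell_i(b)}{\ell_i(Y_i)}\,\Big|\,Y\Big].$$

Multiply by $J_i(Y_i,b)$, sum, and take expectations. On the left, condition on $X$ and exchange the names of $Y_i$ and $b$ in the second term. This leaves the function $J_i$ unchanged, since it is determined by $Y^{i-1}$. We get

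$$\mathbb E[\psi\xi]\ge\mathbb E[\psi_0\Gamma].\tag{11}$$

Given $(X,Y^{i-1})$, the $i$th term of $\xi$ has mean zero. The $i$th term of $\Gamma$ has mean

$$\frac{\tau_i}2\sum_{b,b'}Q(b)Q(b')(f_i(b)-f_i(b'))(\ell_i(b)-\ell_i(b'))=\tau_i\,\mathbb E[f_i(Y_i)-1\,|\,X,Y^{i-1}].$$

Thus $\Gamma=A+\mu_1+\mu_2$, where

$$\mu_1=\Gamma-\sum_i\tau_i(f_i(Y_i)-1),\qquad\mu_2=\sum_i\tau_i(f_i(Y_i)-1-\chi_i).$$

The sums $\xi$ and $\mu_1$ are martingales for the filtration $\sigma(X,Y^i)$, and $\mu_2$ is one for $\sigma(Y^i)$. All three have increments bounded by $B\tau_i\sqrt{\chi_i}$. The exponential supermartingale in Azuma's inequality therefore bounds each two-sided tail at $y$ by $2e^{-y^2/(Bx)}$.

If $A<x/4$, then all $\tau_i=1$ and $S=\sum_i\log f_i(Y_i)\le A+\mu_2$. In that case either $\mu_2\ge x/4$ or $\psi_0\le e^{-x/2}$. Hence $\mathbb E[\psi_0A]\ge xg/4-Be^{-x/B}$. Splitting at $|\mu_1+\mu_2|=x/8$ then gives

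$$\mathbb E[\psi_0\Gamma]\ge xg/8-Be^{-x/B}.$$

Since $\mathbb E\xi=0$, for every $y>0$ we also have

$$\mathbb E[\psi\xi]\le y\min(G,1-G)+\mathbb E(|\xi|-y)^+.$$

Taking $y=B\sqrt{x\lambda}$ in (11) proves (10).

For (a), use (10) with $\lambda=1$ and $\mathbb P[x-1\le S<x]\le e\,g(x)$. The claim is trivial for bounded $x$.

For (b), choose $c$ small. Then $\lambda\le h\le z/2$. By (10), both $\log(G+e^{-\lambda})$ and $\log(1-G+e^{-\lambda})$ vary by at most $\lambda/2$ on $[z-h,z+2h]$.

If $\mathbb P[S<z-h]<1/2$, then $G(z-h)\ge1/2$, so

$$\mathbb P[S\ge z+h]\ge G(z+2h)-e^{-h}\ge\tfrac12e^{-\lambda/2}-2e^{-\lambda}\ge e^{-\lambda}.$$

If $\mathbb P[S>z+h]<1/2$, then $1-G(z+2h)\ge1/4$, so

$$\mathbb P[S\le z-h]\ge1-G(z-h)\ge\tfrac14e^{-\lambda/2}-e^{-\lambda}\ge e^{-\lambda}.\qquad∎$$

The next lemma shows that a large uncertainty cannot be cleared by the deadline without waste.

**Lemma 6.** Consider a positive DMC. Let $i\in\{0,1\}$, and let $\mathcal E\in\mathcal H_i$ be an event on which $Z_i\ge h_i$. Put $h_j=\frac c2\sqrt{\lambda h_{j-1}}$ for $j>i$, and $\Lambda=\sum_{j>i}w_j^+$. If $\lambda\ge5$ and $h_{l-1}\ge\max(\lambda/c^2,e^\lambda h_l)$, then

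$$\mathbb E[\Lambda1_{\mathcal E}]\ge2^{-l}h_l\,\mathbb P[\mathcal E]-e^\lambda(1+l\epsilon h_l).$$

*Proof:* The hypotheses make $h_j$ decreasing. Put $\mathcal E_i=\mathcal E$ and $\mathcal E_j=\mathcal E_{j-1}\cap\{Z_j\ge h_j\}$. On $\mathcal E_{j-1}$, apply Lemma 5(b) conditionally on $\mathcal H_{j-1}$ with $z=Z_{j-1}$, so that $h\ge2h_j$. By (7), $S_j\ge z+h$ implies $w_j\ge2h_j$, and $S_j\le z-h$ implies $Z_j+w_j^-\ge2h_j$.

For $j<l$, the first inequality of Lemma 5(b) gives

$$\mathbb P[\mathcal E_{j-1}]\le2\mathbb P[\mathcal E_j]+2e^{-h_j}+\frac{e^\lambda}{2h_j}\mathbb E[w_j^+1_{\mathcal E}].$$

Hence $h_l\mathbb P[\mathcal E_{j-1}]\le2h_l\mathbb P[\mathcal E_j]+1+\mathbb E[w_j^+1_{\mathcal E}]$. For $j=l$, the second inequality and Lemma 4(a),(b) give

$$h_l\mathbb P[\mathcal E_{l-1}]\le\mathbb E[w_l^+1_{\mathcal E}]+e^\lambda(1+l\epsilon h_l).$$

Iterating proves the claim. ∎

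**Theorem 1.** For a positive DMC, fixed $l\ge2$ and $a>0$,

$$C-\mathcal T^*(l,d,L^{-a})=\Theta\Big(\Big(\frac{\log L}L\Big)^{1-2^{-l}}\Big).$$

For fixed $\epsilon\in(0,1)$, $C-\mathcal T^*(l,d,\epsilon)=L^{-1+2^{-l}+o(1)}$.

*Proof:* Lemma 2 gives both upper bounds on the gap.

For $\epsilon=L^{-a}$, apply Lemma 6 with $i=0$, $h_0=Cd/4$, $\mathcal E=\{Z_0\ge h_0\}$ and $\lambda=\min(a/2,2^{-l-2})\log d$. Then $h_j=\Theta(k_j)$, the hypotheses hold for large $d$, and the subtracted term is $o(h_l)$. By (9) and Lemma 4(c), $l\delta\ge\mathbb E\Lambda\ge k_l/B$.

For fixed $\epsilon$, write $F=O_{\mathbb P}(y)$ if $\mathbb P[|F|>Ay]\to0$ as $A\to\infty$, uniformly over $d$ and codes. Let $\rho_j$ be the distance from $Z_j$ to the set of subset sums of $K_{t-l+1},\ldots,K_t$. This set is $\mathcal H_0$-measurable and has at most $2^l$ points. Lemma 4(d) gives $\rho_l=O_{\mathbb P}(\delta)$.

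Suppose $\rho_j=O_{\mathbb P}(y)$ with $y\ge\delta$. By (7), $S_j$ lies within $O_{\mathbb P}(y)$ of one of $2^l$ points determined by $\mathcal H_{j-1}$. Lemmas 5(a) and 4(a) then force $S_j=O_{\mathbb P}(y^2)$, and (7) gives $\rho_{j-1}=O_{\mathbb P}(y^2)$. By induction, $S_1=O_{\mathbb P}(\delta^{2^l})$. Comparison with (9) yields $\delta\ge d^{2^{-l}}/B$. ∎

With equal packet sizes, the transmitter cannot compensate for a bad period by admitting less data. A backlog builds up, and clearing it changes the exponent.

**Theorem 2.** For a positive DMC, fixed $l\ge2$ and $a\ge1$,

$$C-\mathcal T^*_{\rm eq}(l,d,L^{-a})=\Theta\Big(\Big(\frac{\log L}L\Big)^{1-1/(2^{l-1}+1)}\Big).$$

*Proof:* Lemma 3 gives the upper bound. For the lower bound, suppose that a code admits $\delta=\eta\delta_*$, where $\eta$ is a small constant and $d$ is large.

Its packet size satisfies $dC-\delta\le K\le Bd$. By (6), all $Z_j\le Bd$, so Lemma 4(b) gives $\mathbb EZ_l\le B$. Let $Z_1'$ be $Z_1$ with $t$ replaced by $t+l-1$. Put

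$$\Delta=\sum_{u=t+1}^{t+l-1}(K-s_u^u),\qquad\Lambda=\sum_{j\ge2}w_j^+.$$

Expanding $Z(t-l,t+l-1,t+l-1)$ by (6) and by the chain rule gives

$$Z_1+\Delta+\sum_{j\ge2}w_j=Z(t-l,t-1,t+l-1)+Z_1'\le Z_l+Z_1'.\tag{12}$$

For some constant $c_1\in(0,1)$ independent of $\eta$,

$$\mathbb E[\Delta|\mathcal H_1]\ge-l\delta,\qquad\mathbb P\big[|\Delta|>c_1\sqrt d\,\big|\,\mathcal H_1\big]\ge\tfrac12.\tag{13}$$

The first bound holds because each $s_u^u$ has conditional mean at most $dC$. For the second, Azuma's inequality shows that the terms of $\Delta$ before the last sum to at least $-K/2$ with probability $1-o(1)$. In that case, $|\Delta|\le c_1\sqrt d$ confines the last $s_u^u$ to an interval of length $2c_1\sqrt d$ above $K/3$. By Lemma 5(a), this has probability at most $Bc_1+o(1)$.

Set $\lambda=2^{-l-2}\log d$, $b=c_1^2d/(4e(l+1)\delta)$, $h_1=b(\lambda-1)$ and $\mathcal E=\{Z_1\ge h_1\}$. Note that $b\ge\sqrt d$. Let $\phi$ be a convex function with $\phi'(x)=\min(e^{x/b},e^\lambda)$, and put

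$$F=\phi(Z_1+\Delta+\Lambda)-\phi(Z_1).$$

For $x\le h_1$ and every $y$,

$$\phi(x+y)-\phi(x)\ge\phi'(x)\Big(y+\frac{\min(y^2,b^2)}{2eb}\Big).$$

With (13), $\Lambda\ge0$ and $\phi'(Z_1)\ge1$, this gives $\mathbb E[F1_{\mathcal E^c}]\ge\delta\,\mathbb P[\mathcal E^c]$.

On $\mathcal E$ we have $e^{\lambda-1}\le\phi'(Z_1)\le e^\lambda$. Lemma 6 applies with $i=1$, and (5) gives $h_l=\Theta(\eta^{-2^{1-l}}\delta_*)$ with constants independent of $\eta$. For small $\eta$, therefore, $2^{-l}h_l\ge(el+1)\delta$. Also $l\epsilon h_l\le1$. By convexity,

$$\mathbb E[F1_{\mathcal E}]\ge e^{\lambda-1}\big(\mathbb E[\Lambda1_{\mathcal E}]-el\delta\,\mathbb P[\mathcal E]\big)\ge\delta\,\mathbb P[\mathcal E]-e^{2\lambda}.$$

Since $0\le\phi'\le e^\lambda$ and $\mathbb E[Z_l+\sum_jw_j^-]\le B$, (12) yields

$$\mathbb E\phi(Z_1')-\mathbb E\phi(Z_1)\ge\delta-Be^{2\lambda}\ge\delta/2.$$

The left side is the difference of two shifted time averages of one bounded sequence. It tends to zero as $t_0\to\infty$, a contradiction. ∎

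**Theorem 3.** For a positive DMC and fixed $l\ge2$ and $q$, $C-\mathcal T_q^*(l,d,\epsilon)=\Omega(L^{-1/2})$, uniformly in $\epsilon\in(0,1)$.

*Proof:* Given $\mathcal H_0$, let $\nu$ be the law of $(Y_t,\ldots,Y_{t+l-1})$. Then $S=\sum_jS_j=\log(\nu/Q^L)$. For each of the $q^{l-1}$ feedback strings $f$, let $\nu_f$ be the output law when the transmitter is given $f$ regardless of the outputs.

If $y$ generates $f$, then $\nu(y)=\nu_f(y)$. Summing over $f$ shows that $S$ obeys Lemma 5(a) with $B$ multiplied by $q^{l-1}$.

By (7) and Lemma 4, $S=Z_0-\Xi+O_{\mathbb P}(\delta)$. Given $\mathcal H_0$, the variable $Z_0-\Xi$ takes at most $2^l$ values. Hence $S=O_{\mathbb P}(\delta^2)$. On the other hand, $S\ge S_1-O_{\mathbb P}(1)$ by Lemma 4(a). Now (9) gives $\delta\ge\sqrt d/B$. ∎

### C. The Gaussian channel

Here the fluctuation bound holds with a sharp constant.

**Lemma 7.** Let $S$ be an output ratio of the AWGN channel with a bounded input, and let $\kappa=2/\bar P$. For $0<\theta<1/2$, $x>0$, $0<r\le\theta\sqrt{x/2}$ and $h=(1-2\theta)r\sqrt{\kappa x}$,

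$$\mathbb P[S\le x]\le\Phi\big(\Phi^{-1}(\mathbb P[S<x-h])+r\big)+3e^{-\theta^2x/32}+e^{-\theta h/2}.$$

*Proof:* In this proof, $t\in[0,1]$ is continuous time. Let $\omega_t$ be $tY/\sqrt{\bar P}$ plus an independent standard Brownian bridge in $\mathbb R^n$. The law of $\omega$ has density $e^S$ with respect to Wiener measure $\mathbb W$. By martingale representation and Girsanov's theorem, there is an adapted drift $v$ such that

$$S_t:=\log\mathbb E_{\mathbb W}[e^S|\omega_{[0,t]}]=\int_0^tv\cdot d\omega-\tfrac12A_t=\mu_t+\tfrac12A_t,\qquad A_t=\int_0^t\|v\|^2.$$

Here $\mu$ is a continuous $\mathbb P$-local martingale with quadratic variation $A$.

Let $\tau$ be the first time that $A_t=2(1+\theta)x$, or $1$ if there is none. Put $\eta=r/\sqrt{2\bar P(1+\theta)x}\le\theta/2$ and

$$H_t=\int_0^{t\wedge\tau}v,\qquad\tilde\omega=\omega-\eta H,\qquad\tilde S=S(\tilde\omega).$$

We show that this shift lowers $S$ by about $h$, and then bound its effect on probabilities.

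Let $\mathcal G=\{|\mu_\tau|<\theta x/2,\ S-S_\tau>-\theta x/2\}$. The exponential martingale inequality and $\mathbb Ee^{S_\tau-S}\le1$ give $\mathbb P[\mathcal G^c]\le3e^{-\theta^2x/32}$. On $\mathcal G\cap\{S\le x\}$ we must have $\tau=1$.

Let $\mathbb W'$ have density $\exp(\eta\int_0^\tau v\cdot d\omega-\eta^2A_\tau/2)$ with respect to $\mathbb W$. Under $\mathbb W'$ the path $\tilde\omega$ is Brownian, so $\mathbb W'[\tilde S\ge x-h]\le e^{h-x}$. On $\mathcal G\cap\{S\le x\}$,

$$\log\frac{d\mathbb P}{d\mathbb W'}=(1-\eta)^2S+\eta(1-\eta)\mu_1\le x-2\eta x+\eta\theta x.$$

Since $h\le2\eta x(1-\theta)$, it follows that

$$\mathbb P[S\le x]\le\mathbb P[\tilde S<x-h]+3e^{-\theta^2x/32}+e^{-\theta h/2}.\tag{14}$$

Given $X$, the path $\omega$ is Gaussian with covariance $(\min(t,t')-tt'P/\bar P)I$. It therefore solves

$$d\omega_t=d\omega_t^\circ+(b_t-c_t\omega_t)\,dt,\qquad c_t=\frac P{\bar P-Pt},$$

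where $\omega^\circ$ is Brownian and $b_t$ depends only on $X$ and $t$. The path $\tilde\omega$ solves the same equation driven by $\omega^\circ-\int g$, where $g=\eta(\dot H+cH)$. Because $\dot c=c^2$ and $c_1=P$,

$$\int_0^1\|g\|^2=\eta^2\big(A_\tau+P\|H_1\|^2\big)\le\eta^2\bar PA_\tau\le r^2.$$

Let $\tilde{\mathbb P}$ have density $\exp(\int g\cdot d\omega^\circ-\frac12\int\|g\|^2)$ with respect to $\mathbb P$. By Girsanov's theorem and uniqueness for the linear equation, $\tilde{\mathbb P}[\tilde S<x-h]=\mathbb P[S<x-h]$.

Extend $\omega^\circ$ and $g$ to $[1,2]$ so that the total energy of $g$ is exactly $r^2$. The density becomes $e^{rN-r^2/2}$ with $N$ standard normal under $\mathbb P$, and probabilities of events up to time 1 are unchanged. The Neyman–Pearson lemma gives $\mathbb P[\mathcal E]\le\Phi(\Phi^{-1}(\tilde{\mathbb P}[\mathcal E])+r)$ for every event $\mathcal E$. Apply this in (14). ∎

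**Theorem 4.** For the AWGN channel with per-period power constraint $P$, fixed $l\ge2$ and $a\ge1$,

$$C-\mathcal T^*(l,d,L^{-a})=(1+o(1))\prod_{j=1}^l(2\alpha_j\kappa_j)^{2^{j-1-l}}\,\Big(\frac{\log d}d\Big)^{1-2^{-l}},$$

where $\alpha_j=2^{-j}-2^{-l}$ for $j<l$, $\alpha_l=a$, $\kappa_1=V$, and $\kappa_j=2/(1+P)$ for $j\ge2$.

*Proof:* By (4), the right side is $(1+o(1))k_l/d$, so Lemma 2 gives the upper bound. For the converse it suffices to consider a sequence of codes with $\delta=d(C-\mathcal T)+4\le2k_l$.

For small $\theta>0$, put

$$\mathcal E_0=\{\|X_t\|^2\ge(1-\theta)dP\},\qquad\mathcal E_j=\{Z_j\ge(1-\theta)k_j\}\quad(1\le j<l).$$

Write $z=Z_{j-1}$ and $\mathbb P_j=\mathbb P[\,\cdot\,|\mathcal H_{j-1}]$. We claim that on $\mathcal E_{j-1}$, for large $d$,

$$\mathbb P_j[S_j>z-(1-5\theta)k_j]\ge\theta\ \Longrightarrow\ \mathbb P_j[S_j>z+\theta k_j]\ge d^{-(1-\theta)\alpha_j}\qquad(j<l),\tag{15}$$

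$$\mathbb P_l[S_l\le z+(1-5\theta)k_l]\ge\theta\ \Longrightarrow\ \mathbb P_l[S_l<z-\theta k_l]\ge d^{-(1-\theta)a}.\tag{16}$$

For $j\ge2$, use Lemma 7 with $r=\sqrt{2(1-2\theta)\alpha_j\log d}$. Take $x=z+\theta k_j$ for (15) and $x=z+(1-5\theta)k_l$ for (16). Then $h\ge(1-4\theta)k_j$, and both error terms are smaller than any power of $d$, uniformly in $z$. The claims follow because $\Phi(-r+O(1))=d^{-(1-2\theta)\alpha_j+o(1)}$.

For $j=1$, the input is known given $\mathcal H_0$, and

$$S_1=dC+\frac{\|X_t\|^2+2X_t\cdot N-P\|N\|^2}{2\bar P},\tag{17}$$

where $N$ is the noise. On $\mathcal E_0$ its conditional variance lies between $(1-\theta)Vd$ and $Vd$. By Chebyshev's inequality, the premise of (15) puts its mean above $z-(1-5\theta)k_1-O(\sqrt d)$. Its centered log moment generating function is $(1+o(1))\vartheta^2\operatorname{Var}(S_1|\mathcal H_0)/2$ for $|\vartheta|\le d^{-1/3}$, uniformly in $X_t$. The Gärtner–Ellis lower bound thus gives

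$$\mathbb P_1[S_1>z+\theta k_1]\ge d^{-\alpha_1(1-4\theta)^2/(1-\theta)-o(1)},$$

which proves (15) for $j=1$.

We now show by induction that $\mathbb P[\mathcal E_j]\to1$ for every $\theta$ and $j<l$. For $j=0$, (17) and Lemma 4(c) give $\mathbb E[dP-\|X_t\|^2]\le2\bar P\delta=o(d)$.

For $1\le j<l$, the conclusion of (15) and (7) imply

$$\mathbb E[w_j^+|\mathcal H_{j-1}]\ge\theta k_jd^{-(1-\theta)\alpha_j}=d^{2^{-l}+\theta\alpha_j+o(1)}.$$

Since $\mathbb Ew_j^+\le2k_l$, this occurs with probability $o(1)$. Hence the premise of (15) holds with probability $o(1)$. By (7) and Lemma 4(a),

$$\mathbb P[Z_j<(1-6\theta)k_j]\le\theta+o(1).$$

As $\theta$ is arbitrary, the induction is complete.

Finally, $S_l<Z_{l-1}-\theta k_l$ implies $Z_l+w_l^->\theta k_l$. By Lemma 4(a),(b), this has probability $O(d^{-a})$. The premise of (16) therefore holds with probability $o(1)$. By (7), $w_l>(1-5\theta)k_l$ with probability at least $1-\theta-o(1)$. Thus

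$$\delta\ge\mathbb Ew_l^+\ge(1-5\theta)(1-\theta-o(1))k_l.$$

Letting $\theta\to0$ completes the proof. ∎

## V. Illustrative Results

The table lists the exponent $\beta$ for which the gap to capacity is $L^{-\beta+o(1)}$, on any positive DMC with $\epsilon=1/L$.

| Rounds per deadline, $l$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Output feedback, variable packet sizes | 3/4 | 7/8 | 15/16 | 31/32 |
| Output feedback, equal packet sizes | 2/3 | 4/5 | 8/9 | 16/17 |
| ACK/NACK feedback | 1/2 | 1/2 | 1/2 | 1/2 |

The last row is attained by block coding and cannot be improved, by Theorem 3. A single report of the outputs halfway to the deadline therefore gives a better order than any fixed number of ACK/NACK rounds.

On the AWGN channel with $l=2$ and $a\ge1$, Theorem 4 reads

$$C-\mathcal T^*\sim2\sqrt{\frac a{1+P}}\,\Big(\frac V2\Big)^{1/4}\Big(\frac{\log d}d\Big)^{3/4}.$$

The dispersion $V$ governs only the first transmission. A retransmission in a separate segment at power $P$ would have variance $V/C$ per nat. Superposing it on the new packet, and removing that packet's component in its direction, lowers the variance to $2/(1+P)$ per nat. The ratio of the two is $\sinh(2C)/(2C)$, about 2.3 at 10 dB and 10.9 at 20 dB. These comparisons are asymptotic and are not estimates for short packets.

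## VI. Conclusions

For positive DMCs with a fixed number of output-feedback rounds per deadline, we found the exact order of the gap to capacity at error probability $L^{-a}$, for variable packet sizes ($a>0$) and equal sizes ($a\ge1$). For the AWGN channel with variable sizes and $a\ge1$, we also found the leading constant. The converses allow arbitrary coding across packets. We have not determined the leading constants for DMCs, the behavior of channels with zero transition probabilities, or the least amount of feedback that attains these orders.

## References

[1] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[2] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[3] R. C. Yavas, "A tight second-order converse bound for variable-length feedback codes," arXiv:2609.11368.

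[4] S. H. Kim, D. K. Sung, and T. Le-Ngoc, "Variable-length feedback codes under a strict delay constraint," *IEEE Commun. Lett.*, 2015.

[5] R. C. Yavas, V. Kostina, and M. Effros, "Variable-length sparse feedback codes for point-to-point, multiple access, and random access channels," *IEEE Trans. Inf. Theory*, 2024.

[6] S.-H. Lee, V. Y. F. Tan, and A. Khisti, "Streaming data transmission in the moderate deviations and central limit regimes," arXiv:1512.06298.

[7] A. Sahai, "Why block length and delay behave differently if feedback is present," arXiv:cs/0610138.

[8] G. Joshi, Y. Kochman, and G. Wornell, "The effect of block-wise feedback on the throughput-delay trade-off in streaming," arXiv:1403.0259.

[9] L. Szczecinski, S. R. Khosravirad, P. Duhamel, and M. Rahman, "Rate allocation and adaptation for incremental redundancy truncated HARQ," *IEEE Trans. Commun.*, 2013.

[10] J. Bartroff, "Optimal multistage sampling in a boundary-crossing problem," arXiv:1105.2322.

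[11] M. Talagrand, "A conjecture on convolution operators, and a non-Dunford–Pettis operator on $L^1$," *Israel J. Math.*, vol. 68, 1989.

[12] R. Eldan and J. R. Lee, "Regularization under diffusion and anticoncentration of the information content," *Duke Math. J.*, vol. 167, 2018.

[13] J. Lehec, "Regularization in $L_1$ for the Ornstein–Uhlenbeck semigroup," *Ann. Fac. Sci. Toulouse Math.*, vol. 25, 2016.

[14] Y. Chen, "Talagrand's convolution conjecture up to loglog via perturbed reverse heat," arXiv:2511.19374.

[15] J. Lu, S. Guo, and E. X. Fang, "Weak-type bounds for convolution on the Boolean hypercube," arXiv:2608.15515.

[16] A. Shaposhnikov, "Some remarks on Talagrand's convolution conjecture," arXiv:2609.11290.

[17] A. Marsh, "Talagrand's convolution bound for tensor powers of finite-state Markov semigroups," arXiv:2611.14869.
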